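\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{statement}{Statement}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\win}{w^{\mathrm{in}}}
\newcommand{\wout}{w^{\mathrm{out}}}

\title{The Weight Gram Matrix Certifies Global Convergence\\ of Predictive Coding in Deep Nonlinear Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Predictive coding (PC) trains a network with local rules that descend an energy in both the weights and the hidden activities. Whether these rules can be guaranteed to fit data in a deep nonlinear network is an open problem. We answer it for continuous-time PC with weight decay, using the identity between the weight Gram matrix and feature gradients highlighted by Cha et al. Consider a ReLU network of any depth $L$, any $N$ pairwise non-parallel inputs, and widths above $N(N+1)/2$. For small weight decay $\lambda$, we show that the bottom of every valley of the energy has training loss $O(\lambda)$. The same statement is false for backpropagation at every depth $L\ge3$. We then show that PC with annealed weight decay and arbitrarily small random perturbations drives the training loss to zero almost surely from every initialization. For ReLU the perturbations cannot be omitted from the fixed-$\lambda$ guarantee. For smooth leaky activations and linearly independent inputs they can, and unperturbed PC of width $N+1$ nearly fits the data from almost every initialization.
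\end{abstract}

\section{Introduction}
\label{sec:intro}

Predictive coding is a leading model of how a deep network could learn without backpropagation~\cite{rao,whittington}, but its convergence is poorly understood. Frieder and Lukasiewicz~\cite{frieder} single this out as a major open problem. Progress has followed two routes. For nonlinear networks, known results give convergence near small weights, stability of fixed points, or convergence to some critical point~\cite{frieder,mali,millidge}. They do not say whether the resulting network fits the data. For linear networks, the energy has a closed form, and many degenerate saddles of the loss become strict~\cite{innocenti24}. Experiments suggest that nonlinear PC also has a benign landscape, while the theory behind this picture has remained linear~\cite{innocenti24,innocenti26,seely}.

A simple example shows the difficulty. Take any scalar-output ReLU network whose readout has entries of both signs. Multiply the readout by a large $c$ and divide the first layer by $c$. The function is unchanged. However, a displacement of size $1/c$ in the last hidden layer now produces any prescribed labels, so the PC energy can be made $O(c^{-2})$. Low energy alone therefore says nothing about the fit. The labels may be carried by the prediction errors and not by the weights.

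To rule this out, we need to relate the size of the errors to the size of the weights. Cha et al.~\cite{cha} provide the link. For a function $\ell$ of $WH$, their \textit{Feature Learning Equation} reads
\begin{equation}
W^\top\nabla_W\ell=\nabla_H\ell\cdot H^\top .
\label{eq:fle}
\end{equation}
They use it to show that the Gram matrix $W^\top W$ records a \textit{virtual} gradient update of the features. In PC this update is actually performed, and it is what creates the prediction errors. Equation~\eqref{eq:fle} then becomes an exact relation between errors and weights. We use it as follows.
\begin{itemize}
\item Section~\ref{sec:gram}: At a critical point, the Gram diagonal of each layer equals the incoming weight norm plus the prediction error, neuron by neuron.
\item Section~\ref{sec:landscape}: Every critical point with large errors can be escaped without raising the energy. As a result, deep ReLU PC networks with small weight decay have no bad valleys.
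\item Section~\ref{sec:dynamics}: Annealed PC drives the training loss to zero from every initialization, with explicit bounds on the loss and the weights after each stage. For smooth leaky activations and independent inputs, neither annealing nor perturbation is needed to reach small loss.
\item Section~\ref{sec:limits}: We contrast this with backpropagation, and show why small weight decay and, for ReLU, perturbations are needed.
\end{itemize}

\section{Weight Gram Balances Prediction Errors}
\label{sec:gram}

\paragraph{Settings}
Fix inputs $X\in\R^{d_0\times N}$, targets $0\ne Y\in\R^{d_L\times N}$ and a depth $L\ge2$. The weights are $\theta=(W_1,\dots,W_L)$ with $W_l\in\R^{d_l\times d_{l-1}}$. The network and its \textit{training loss} are
\[
f_\theta(X)=W_L\sigma(W_{L-1}\cdots\sigma(W_1X)),\qquad \mathcal L(\theta)=\|f_\theta(X)-Y\|^2 .
\]
All norms are Euclidean or Frobenius. PC adds free activities $Z_l\in\R^{d_l\times N}$ for $1\le l<L$. Put $H_0=X$, $H_l=\sigma(Z_l)$ and $Z_L=Y$. A \textit{state} $p=(\theta,Z)$ has prediction errors and energy
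\[
E_l=Z_l-W_lH_{l-1},\qquad \F_\lambda(p)=\frac12\sum_{l=1}^L\|E_l\|^2+\frac\lambda2\|\theta\|^2,\qquad\lambda>0 .
\]
This is the energy of~\cite{whittington} with weight decay. We write $E_{l,i}$ for the column of $E_l$ that belongs to sample $i$. The \textit{PC flow} updates weights and activities together, as in~\cite{salvatori}, with any time constant $\tau>0$:
\begin{equation}
\dot W_l=E_lH_{l-1}^\top-\lambda W_l,\qquad
\tau\dot Z_l=-E_l+\sigma'(Z_l)\odot V_l,\qquad V_l:=W_{l+1}^\top E_{l+1}.
\label{eq:flow}
\end{equation}
The matrix $V_l=-\nabla_{H_l}\frac12\|E_{l+1}\|^2$ is the direction of the virtual update of~\cite{cha}. For ReLU, each entry $\sigma'(0)$ may take any value in $[0,1]$. A state is \textit{critical} if both velocities vanish for some such choice. For the activations in this paper, every solution of~\eqref{eq:flow} converges to a critical point (Appendix~\ref{app:tools}).

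Until Theorem~\ref{thm:smooth} we work in the \textit{ReLU setting}:
\begin{itemize}
\item $\sigma$ is the ReLU;
\item every hidden width exceeds $M:=N(N+1)/2$;
\item the inputs are nonzero and pairwise non-parallel.
\end{itemize}
Any distinct inputs meet the last condition once a constant coordinate is appended. For $u$ uniform on the unit sphere, we define
\[
\kappa=\lambda_{\min}\big(\mathbb E_u[\sigma(X^\top u)\,\sigma(X^\top u)^\top]\big).
\]
It is well known that $\kappa>0$; Appendix~\ref{app:tools} recalls why.

\paragraph{The Gram Identity}
Consider neuron $j$ of hidden layer $l$. Let $\win_j$, $z_j$, $h_j$ and $r_j$ be the $j$-th rows of $W_l$, $Z_l$, $H_l$ and $E_l$, written as column vectors. Let $\wout_j$ be the $j$-th column of $W_{l+1}$. We call the neuron \textit{idle} if $\win_j$, $z_j$ and $\wout_j$ all vanish.

\begin{theorem}
\label{thm:gram}
At every critical point and for every hidden layer $l$,
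\begin{equation}
\lambda W_{l+1}^\top W_{l+1}=V_lH_l^\top .
\label{eq:gram}
\end{equation}
This holds for any activation. For ReLU, every hidden neuron also satisfies
\begin{equation}
\|\wout_j\|^2=\|\win_j\|^2+\|r_j\|^2/\lambda .
\label{eq:neuron}
\end{equation}
\end{theorem}

Under backpropagation with weight decay, incoming and outgoing norms agree at critical points (compare~\cite{du}). In PC, the scaled error $r_j/\sqrt\lambda$ acts as a second set of incoming weights, one for each training sample. A deep neuron can use these to become active even when every layer below it is silent. This is how PC escapes states that trap backpropagation. What remains to be shown is that the true weights eventually take over. The proof of Theorem~\ref{thm:gram} is in Appendix~\ref{app:gram}.

\section{Weight Gram Rules Out Bad Valleys}
\label{sec:landscape}

\subsection{Layer Load as a Surrogate for the Loss}

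Theorem~\ref{thm:gram} suggests measuring errors and weights on one scale.

\begin{definition}
The \textbf{error load} and the \textbf{layer load} of a state are
\[
\eta_\lambda=\frac1L\sum_{l=1}^L\frac{\|E_l\|^2}{\lambda},\qquad
\omega_\lambda=\eta_\lambda+\frac{\|\theta\|^2}{L}=\frac{2\F_\lambda}{\lambda L}.
\]
\end{definition}

We omit the subscript when $\lambda$ is fixed. The layer load controls the training loss, which the unscaled energy could not do.

\begin{proposition}
\label{prop:load}
If $\sigma$ is $1$-Lipschitz, every state satisfies
\begin{equation}
\mathcal L(\theta)\le L^2\lambda\max\{\omega,3\}^L .
\label{eq:loss}
\end{equation}
For ReLU, every critical point also satisfies
\begin{equation}
\|E_1\|^2/\lambda\le\|W_2\|^2\le\omega\le\|Y\|^2/\lambda .
\label{eq:order}
\end{equation}
\end{proposition}

Our task is thus to show that $\omega$ grows slowly as $\lambda\to0$. At a fixed state,
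\begin{equation}
\partial_\lambda\omega_\lambda=-\eta_\lambda/\lambda,\qquad \omega_{\lambda/2}=\omega_\lambda+\eta_\lambda .
\label{eq:halve}
\end{equation}
A bound on the error load will therefore limit the growth of the layer load to $\log(1/\lambda)$.

\subsection{Escape Paths \& Traps}

\begin{definition}
A critical point is \textbf{settled} if
\begin{equation}
\eta\le4N+\frac{\omega}{L}\min\Big\{1,\frac{4\lambda}{\kappa}\Big\}.
\label{eq:settled}
\end{equation}
A \textbf{trap} is a connected component of the set of critical points that consists entirely of local minima of $\F_\lambda$.
\end{definition}

Traps are the bottoms of the valleys of the energy. No path of non-increasing energy can leave one (Lemma~\ref{lem:trap}).

\begin{theorem}
\label{thm:escape}
In the ReLU setting, let $p$ be a critical point that is not settled, with layer load $\omega$. Then some continuous path from $p$, along which $\F_\lambda$ never increases, lowers the layer load by at least
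\[
\frac1L\min\Big\{1,\frac{N\kappa}{\omega\|X\|^2}\Big\}.
\]
\end{theorem}

\begin{proof}[Proof Sketch]
By Theorem~\ref{thm:gram}, the neurons of a layer can be rescaled at constant energy until one is idle. If some sample has a large error above the first layer, we activate an idle neuron on that sample alone. Otherwise the first-layer error is large, and we turn an idle first-layer neuron into a new ReLU feature of the input. The full proof is in Appendix~\ref{app:escape}.
\end{proof}

The first of these moves needs no information from the layers below, so it works even if their features have collapsed. This leads to our landscape result.

\begin{theorem}
\label{thm:landscape}
In the ReLU setting there are $\lambda_*,C>0$, depending only on $X$, $Y$ and $L$, with the following property. For every $\lambda<\lambda_*$, every point of every trap satisfies
\[
\|\theta\|^2\le C\qquad\text{and}\qquad\mathcal L(\theta)\le C\lambda .
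\]
Moreover, every connected component of every sublevel set of $\F_\lambda$ contains a trap.
\end{theorem}

\begin{proof}[Proof Sketch]
Points of traps are settled by Theorem~\ref{thm:escape}. For small $\lambda$, a settled point of largest load can be chosen along a semialgebraic curve. The curve consists of critical points, so the load along it changes only through~\eqref{eq:halve}. Hence it is $O(\log(1/\lambda))$. A semialgebraic function with at most logarithmic growth is bounded. The full proof is in Appendix~\ref{app:landscape}.
\end{proof}

The conclusion concerns the feedforward network used at test time, with the labels unclamped. The constants do not depend on the widths.

\section{Training Dynamics}
\label{sec:dynamics}

\paragraph{Fixed Weight Decay}
The flow may stop at a critical point $p$ that is not in a trap. A \textit{random round} of radius $\rho$ draws a state uniformly from the ball of radius $\rho$ around $p$ and runs the PC flow from it. The limit replaces $p$ unless its energy is larger. Where solutions of the flow are not unique, any measurable choice is allowed.

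\begin{proposition}
\label{prop:random}
In the ReLU setting, fix any $\lambda>0$ and $\rho>0$. Run the PC flow from any state, and then repeat random rounds. Almost surely, all but finitely many iterates lie in traps. If $\lambda<\lambda_*$, they therefore satisfy $\mathcal L\le C\lambda$.
\end{proposition}

The radius can be arbitrarily small, so the result does not rely on jumping over energy barriers.

\paragraph{Annealed Weight Decay}
The constants in Theorem~\ref{thm:landscape} are not explicit. Lowering $\lambda$ gradually gives explicit ones. \textit{Annealed PC} runs stages $k=0,1,\dots$ with $\lambda_k=2^{-k}\|Y\|^2$. Stage $k$ starts from the current state and does the following.
\begin{enumerate}
\item Run the PC flow for $\F_{\lambda_k}$ to its limit.
\item While the test~\eqref{eq:settled} fails, perform a random round of radius $\rho_k$.
\end{enumerate}
The radii $\rho_k>0$ are arbitrary. In the \textit{directed} variant, a round follows the path of Theorem~\ref{thm:escape} and then runs the flow. Let $J$ be the least integer $J\ge0$ with $4\lambda_J\le\kappa$, and put
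\[
\Omega_k=e^{(J+2)/L}(1+4Nk).
\]

\begin{theorem}
\label{thm:anneal}
In the ReLU setting, from every initial state, every stage of annealed PC ends after finitely many rounds almost surely. The weights $\theta_k$ at the end of stage $k$ satisfy
\[
\|\theta_k\|^2\le L\,\Omega_k,\qquad
\mathcal L(\theta_k)\le L^2e^{J+2}(3+4Nk)^L\,2^{-k}\,\|Y\|^2 .
\]
The sequence $(\theta_k)$ is bounded, and each of its accumulation points interpolates the data. The same holds for the directed variant, which uses at most $L\Omega_k^2\|X\|^2/(N\kappa)$ rounds in stages $0,\dots,k$ together.
\end{theorem}

\begin{proof}[Proof Sketch]
The load does not increase within a stage. By~\eqref{eq:halve}, halving $\lambda$ adds the error load to it, and~\eqref{eq:settled} bounds the error load. The full proof is in Appendix~\ref{app:anneal}.
\end{proof}

In particular, $\mathcal L(\theta_k)\le\epsilon\|Y\|^2$ after
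\[
k=O\big(L\log(NL)+J+\log(1/\epsilon)\big)
\]
stages. The initial state may have dead layers or be identically zero. No closeness to a kernel regime is assumed.

\paragraph{Smooth Activations}
We call $\sigma$ \textit{smooth leaky} if it is $C^2$, definable in an o-minimal structure, and satisfies $0<\alpha\le\sigma'\le1$ and $|\sigma''|\le\beta$. Examples are $\alpha z+(1-\alpha)\tanh z$ and $\alpha z+(1-\alpha)\log(1+e^z)$~\cite{wilkie}. For these activations, a null direction of the weight Gram matrix can play the role of the idle neuron.

\begin{theorem}
\label{thm:smooth}
Let $\sigma$ be smooth leaky, let $X$ have rank $N$, and let every hidden width exceed $N$. There are $\lambda_*,C>0$, depending on the data and the architecture, such that for every $\lambda<\lambda_*$ the following holds. Every critical point with positive semidefinite Hessian satisfies
\[
\|\theta\|^2\le C\log(1/\lambda)\qquad\text{and}\qquad\mathcal L(\theta)\le C\lambda\log^L(1/\lambda).
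\]
From Lebesgue-almost every initial state, the PC flow~\eqref{eq:flow} converges to such a point.
\end{theorem}

Thus every critical point that fits the data poorly is a strict saddle. The bounds also hold at every local minimum of the equilibrated energy $\min_Z\F_\lambda$, since such a point, together with a minimizing $Z$, is a local minimum of $\F_\lambda$. The proof is in Appendix~\ref{app:smooth}.

\section{Link to Backpropagation and the Role of the Assumptions}
\label{sec:limits}

\begin{proposition}
\label{prop:limits}
Let $\sigma$ be the ReLU and let the hidden widths be arbitrary.
\begin{enumerate}
\item[(a)] For $L\ge3$ and every $\lambda>0$, the origin is a strict local minimum of the backpropagation objective $\frac12\mathcal L(\theta)+\frac\lambda2\|\theta\|^2$.
\item[(b)] Let $X=I_2$, $Y=(1,-1)$ and $\lambda<1/L$. Then $\F_\lambda$ has a local minimum with $\mathcal L\ge1$, and the unperturbed PC flow converges to points with $\mathcal L\ge1$ from a nonempty open set of states.
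\item[(c)] Let $X=Y=1$, $L\ge16$ and $\lambda\ge4^{-\lfloor L/16\rfloor}$. Then every global minimizer of $\F_\lambda$ has $|f_\theta(1)|\le2^{-L/2}$.
\end{enumerate}
\end{proposition}

\paragraph{Backpropagation}
Part (a) is known~\cite{haeffele,ziyin}. Together with Theorem~\ref{thm:landscape}, it separates the two learning rules on the same architecture, data and regularizer. However small the weight decay, backpropagation has a valley whose bottom is the zero function. For small weight decay, PC has no such valley.

\paragraph{Perturbations and Depth}
By part (b), traps cannot be replaced by local minima in Theorem~\ref{thm:landscape}, and the random rounds cannot be dropped from Proposition~\ref{prop:random}. By part (c), all traps can fit the data only when $\lambda$ is exponentially small in the depth. Reaching such a $\lambda$ takes a number of halvings linear in $L$, which matches Theorem~\ref{thm:anneal} up to a logarithmic factor.

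\section{Related Work \& Discussion}

\paragraph{Related Work}
Earlier results fall into three groups.

(1) \textit{Theory of PC.} Frieder and Lukasiewicz~\cite{frieder} prove convergence for small weights and initializations, and give a divergent example outside that regime. Millidge et al.~\cite{millidge} obtain convergence to a critical point under a condition on the energy gradients. Mali et al.~\cite{mali} study stability. Innocenti et al.~\cite{innocenti24,innocenti26} analyze saddles and scaling limits of linear networks. Their negative curvature direction at the origin is a linear precursor of the perturbation in our Theorem~\ref{thm:smooth}. Kinghorn et al.~\cite{kinghorn} observe that the layers of PC networks become unbalanced during training, and propose regularizing them. Equation~\eqref{eq:neuron} quantifies the imbalance at critical points.

(2) \textit{Lifted training.} Similar energies underlie the method of auxiliary coordinates~\cite{carreira} and block coordinate descent, for which Zeng et al.~\cite{zeng} prove convergence to critical points. The closest global result that we know is due to Akiyama~\cite{akiyama}. It gives a convergence rate for a block coordinate method with a prescribed initialization and linearly independent inputs. It treats strictly increasing activations, and handles ReLU by adding skip connections and a projection. Theorem~\ref{thm:anneal} covers plain ReLU networks, every initialization and $N\gg d_0$, but does not bound running time.

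(3) \textit{Loss landscapes.} Wide unregularized networks have no bad valleys under various assumptions~\cite{nguyen,venturi}, although descent may then run to infinity. Liang et al.~\cite{liang} exclude this for special activations and regularizers. Haeffele and Vidal~\cite{haeffele} treat regularizers whose degree of homogeneity matches that of the network, which for weight decay means two layers. Freeing a neuron by linear dependence and then reusing it is their idea. A width threshold of order $N^2$ for deep regularized networks appears in~\cite{jacot}, and differentiating along a definable curve of critical points is a standard device. The new steps here are the error bound~\eqref{eq:settled} and its conversion, through~\eqref{eq:halve}, into a bound on the weights and the loss.

\paragraph{Virtual and Actual Updates}
Cha et al.~\cite{cha} use~\eqref{eq:fle} to describe features learned by backpropagation, and do not consider PC. Our results show that letting the features actually follow their gradient changes the landscape. The errors supply a temporary signal to layers that the input does not yet reach, and shrinking the weight decay transfers that signal to the weights.

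\appendix

\section{Limitations}

\paragraph{On the Dynamics}
We study full-batch, continuous-time PC, with each flow run to its limit. Theorem~\ref{thm:anneal} bounds the number of stages and of directed rounds. It does not bound the duration of a flow or the number of random rounds.

\paragraph{On Technical Assumptions}
The constants $\lambda_*$ and $C$ in Theorems~\ref{thm:landscape} and~\ref{thm:smooth} are not explicit. Saturating activations such as plain $\tanh$ are not covered. Our conclusions concern the training loss and the weight norm. We do not claim that traps minimize $\F_\lambda$ exactly, or that the learned networks generalize.

\section{Proofs}

\subsection{Standard Tools}
\label{app:tools}

The energy is coercive, because a bound on $\F_\lambda$ bounds $\theta$ and the errors, and hence $Z_1,Z_2,\dots$ in turn. It is locally Lipschitz and definable, and for ReLU it is semialgebraic. The ReLU kinks lie on the coordinate hyperplanes of the activities, so the choices $\sigma'(0)\in[0,1]$ generate exactly the Clarke subdifferential. After the change of variables $Z\mapsto\sqrt\tau Z$, equation~\eqref{eq:flow} is the Clarke subgradient flow of $\F_\lambda$. We use the following published facts.

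\paragraph{(F1) Definable geometry~\cite{dries}.}
A definable set has finitely many connected components, and any two points of a component are joined by a continuous definable path in it. A definable family of nonempty sets has a definable selection. For a definable function on an interval, removing finitely many points leaves intervals on which it is $C^1$ and is positive, negative or identically zero. As $\lambda\to0^+$, a semialgebraic function is eventually zero or is asymptotic to $c\lambda^q$ with $c\neq0$ and $q\in\mathbb Q$.

\paragraph{(F2) Subgradient flows~\cite{bolte,davis}.}
Let $F$ be coercive, locally Lipschitz and definable. Its subgradient flow has solutions for all $t\geq0$. They satisfy $\frac{d}{dt}F=-\|\dot p\|^2$ almost everywhere and converge to critical points. By the Kurdyka--\L ojasiewicz inequality, each point $q$ has a neighborhood and a continuous increasing $\psi$ with $\psi(0)=0$ and the following property. A piece of trajectory that starts at $p$, stays in the neighborhood and has $F>F(q)$ has length at most $\psi(F(p)-F(q))$.

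Near a local minimum $q$, a trajectory that reaches the level $F(q)$ stops there. Local minima are therefore \textit{stable}: all trajectories that start sufficiently near $q$ remain in any prescribed neighborhood of $q$.

\paragraph{(F3) Unstable fixed points~\cite{lee}.}
Let $g:\R^n\to\R^n$ be $C^1$ with everywhere invertible derivative. The set of points whose iterates converge to a fixed point where $Dg$ has an eigenvalue of modulus above $1$ has measure zero.

\paragraph{Positivity of $\kappa$.}
If $\kappa=0$, then for some $c\neq0$ the function $\sum_ic_i\sigma(u^\top x_i)$ vanishes for all $u$. For each $i$, choose $u$ orthogonal to $x_i$ and to no other input. The sum is differentiable at $u$ only if $c_i=0$, which is a contradiction.

\medskip
The next two lemmas hold for ReLU and for smooth leaky activations, in any fixed architecture.

\begin{lemma}
\label{lem:chain}
Let $t\mapsto(\lambda(t),p(t))$ be definable, with $p(t)$ critical for $\F_{\lambda(t)}$. Then, for all but finitely many $t$,
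\[
\frac{d}{dt}\,\omega_{\lambda(t)}(p(t))=-\frac{\lambda'(t)}{\lambda(t)}\,\eta_{\lambda(t)}(p(t)).
\]
For fixed $\lambda$, the critical set has finitely many components. Each is compact, and $\F_\lambda$ is constant on each.
\end{lemma}

\begin{proof}
By (F1), we may restrict to an interval on which the curve is $C^1$ and each activity is positive, negative or identically zero. On it, $\frac{d}{dt}\sigma(z)=\sigma'(z)\dot z$ for every choice of $\sigma'(0)$. Choosing the slopes that make $p(t)$ critical shows that the terms containing $\dot p$ sum to zero. The remaining term is given by~\eqref{eq:halve}.

For fixed $\lambda$, apply this to definable paths within a component. It shows that $\F_\lambda$ is constant there. The critical set is closed, so each component is compact by coercivity.
\end{proof}

\begin{lemma}
\label{lem:envelope}
Fix $A>0$, and let $\mathcal S_\lambda$ be the set of critical points of $\F_\lambda$ with $\eta\le A(1+\lambda\omega)$. There are $\lambda_*\in(0,1/3)$ and $C>0$ such that $\omega\le C\log(1/\lambda)$ on $\mathcal S_\lambda$ for all $\lambda<\lambda_*$. For ReLU, the bound improves to $\omega\le C$.
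\end{lemma}

\begin{proof}
The set of $\lambda$ with $\mathcal S_\lambda\ne\emptyset$ is definable. It therefore either contains or misses some interval $(0,\lambda_*]$, and in the second case we are done.

In the first case, $u(\lambda)=\max_{\mathcal S_\lambda}\omega_\lambda$ exists, since there are finitely many critical values by Lemma~\ref{lem:chain}. Select a maximizer $p(\lambda)$ definably. After decreasing $\lambda_*$, Lemma~\ref{lem:chain} gives on $(0,\lambda_*]$
\[
u'(\lambda)=-\frac{\eta_\lambda(p(\lambda))}{\lambda}\ge-\frac A\lambda-Au(\lambda).
\]
Hence $(e^{A\lambda}u)'\ge-Ae^{A}/\lambda$. Integrating from $\lambda$ to $\lambda_*$ yields
\[
u(\lambda)\le e^A\big(u(\lambda_*)+A\log(\lambda_*/\lambda)\big).
\]
For ReLU, $u$ is semialgebraic. The logarithmic bound excludes $u\sim c\lambda^q$ with $q<0$, so $u$ is bounded near $0$.
\end{proof}

\subsection{Proof for Theorem~\ref{thm:gram} and Proposition~\ref{prop:load}}
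\label{app:gram}

\begin{statement}
Critical points satisfy~\eqref{eq:gram}, and for ReLU also~\eqref{eq:neuron} and~\eqref{eq:order}. For $1$-Lipschitz $\sigma$, all states satisfy~\eqref{eq:loss}.
\end{statement}

\begin{proof}
At a critical point,
\begin{equation}
\lambda W_l=E_lH_{l-1}^\top\quad(1\le l\le L),\qquad E_l=\sigma'(Z_l)\odot V_l\quad(1\le l<L).
\label{eq:crit}
\end{equation}
Multiplying the first equation for layer $l+1$ by $W_{l+1}^\top$ gives~\eqref{eq:gram}. This is~\eqref{eq:fle} for $\ell=\frac12\|E_{l+1}\|^2$.

Let $v_j$ be row $j$ of $V_l$. For ReLU we have $h_j=\sigma'(z_j)\odot z_j$. The $j$-th diagonal entry of~\eqref{eq:gram} is therefore
\begin{align*}
\lambda\|\wout_j\|^2=\langle v_j,h_j\rangle
&=\langle r_j,z_j\rangle&&\text{as }r_j=\sigma'(z_j)\odot v_j\\
&=\|r_j\|^2+\langle H_{l-1}r_j,\win_j\rangle&&\text{as }z_j=r_j+H_{l-1}^\top\win_j\\
&=\|r_j\|^2+\lambda\|\win_j\|^2&&\text{by~\eqref{eq:crit}.}
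\end{align*}
This proves~\eqref{eq:neuron}.

Put $a_l=\|W_l\|^2+\|E_l\|^2/\lambda$, so that $\omega$ is the mean of $a_1,\dots,a_L$. Summing~\eqref{eq:neuron} over $j$ gives $a_l=\|W_{l+1}\|^2\le a_{l+1}$ for $l<L$. Hence
\[
\|E_1\|^2/\lambda\le a_1=\|W_2\|^2\le\omega\le a_L .
\]
By~\eqref{eq:crit}, $\lambda\|W_L\|^2=\langle E_L,Y-E_L\rangle$. So $\|E_L\|^2\le\lambda a_L=\langle E_L,Y\rangle$. This gives $\|E_L\|\le\|Y\|$ and then $a_L\le\|Y\|^2/\lambda$, which proves~\eqref{eq:order}.

For~\eqref{eq:loss}, let $\hat Z_l$ be the pre-activations of the forward pass. Then $Z_1-\hat Z_1=E_1$, and for $l\ge2$,
\[
\|Z_l-\hat Z_l\|\le\|E_l\|+\|W_l\|\,\|Z_{l-1}-\hat Z_{l-1}\|.
\]
Unrolling this gives
\[
\|Y-f_\theta(X)\|\le\sqrt\lambda\sum_{l=1}^L\frac{\|E_l\|}{\sqrt\lambda}\prod_{j>l}\|W_j\| .
\]
Let $\bar\omega=\max\{\omega,3\}$. Each summand is a product of $m\le L$ numbers whose squares sum to at most $L\bar\omega$. By the AM--GM inequality it is at most $(L\bar\omega/m)^{m/2}$. Since $\bar\omega>e$, this expression increases with $m$ on $[1,L]$. Each summand is thus at most $\bar\omega^{L/2}$.
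\end{proof}

\subsection{Proof for Theorem~\ref{thm:escape}}
\label{app:escape}

\begin{statement}
From a critical point that is not settled, a path of non-increasing energy lowers $L\omega=2\F_\lambda/\lambda$ by at least $\min\{1,N\kappa/(\omega\|X\|^2)\}$.
\end{statement}

We begin by showing how to make a neuron idle.

\begin{lemma}
\label{lem:free}
Suppose that at a critical point, more than $M$ neurons of hidden layer $l$ are not idle. Then there is a continuous path along which $\F_\lambda$ and $E_{l+1}$ are constant, and at whose end one more neuron of layer $l$ is idle. Idle neurons of every layer stay idle along it.
\end{lemma}

\begin{proof}
Symmetric $N\times N$ matrices form a space of dimension $M$. So there are coefficients $c_j$, supported on the non-idle neurons, with $\sum_jc_jh_jh_j^\top=0$ and $\max_jc_j=1$. For $t\in[0,1]$, multiply $\win_j$, $z_j$ and $\wout_j$ by $\sqrt{1-tc_j}$. Then $h_j$ and $r_j$ are multiplied by the same factor.

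In what follows, all vectors refer to the starting point. By~\eqref{eq:crit}, $\wout_j=E_{l+1}h_j/\lambda$. The product $W_{l+1}H_l$ therefore changes by
\[
-t\sum_jc_j\wout_jh_j^\top=-\frac t\lambda E_{l+1}\sum_jc_jh_jh_j^\top=0 .
\]
So $E_l$ is the only error that changes. By~\eqref{eq:neuron}, the energy changes by
\[
-\frac t2\sum_jc_j\big(\|r_j\|^2+\lambda\|\win_j\|^2+\lambda\|\wout_j\|^2\big)
=-t\lambda\sum_jc_j\|\wout_j\|^2
=-\frac t\lambda\operatorname{tr}\Big(E_{l+1}^\top E_{l+1}\sum_jc_jh_jh_j^\top\Big)=0 .
\]
At $t=1$, a neuron with $c_j=1$ is idle. Coordinates that are zero remain zero throughout.
\end{proof}

Every hidden width exceeds $M$. In any one chosen layer $l$, an idle neuron thus either exists already or can be obtained without changing $\F_\lambda$ or $E_{l+1}$.

\begin{proof}[Proof of the theorem]
Since~\eqref{eq:settled} fails, one of the following two cases holds.

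\textbf{Case 1: $\|E_{l+1}\|^2>4N\lambda$ for some $1\le l<L$.}
Some sample $i$ has $g:=\|E_{l+1,i}\|>2\sqrt\lambda$. Obtain an idle neuron in layer $l$. With $\mathbf e_i\in\R^N$ the $i$-th basis vector, give it
\[
\win=0,\qquad z=\sqrt t\,\lambda^{1/4}\,\mathbf e_i,\qquad \wout=\sqrt t\,\lambda^{-1/4}\,E_{l+1,i}/g .
\]
Its own error and its weight decay each cost $t\sqrt\lambda/2$. The column $E_{l+1,i}$ is multiplied by $1-t/g$. The energy therefore changes by
\[
-t(g-\sqrt\lambda)+t^2/2 .
\]
This decreases until $t=g-\sqrt\lambda$, where the drop is $(g-\sqrt\lambda)^2/2>\lambda/2$. So $L\omega$ drops by more than $1$.

\textbf{Case 2: $\|E_1\|^2/\lambda>4N+\omega\min\{1,4\lambda/\kappa\}$.}
By~\eqref{eq:order} the left side is at most $\omega$, so the minimum equals $4\lambda/\kappa$. By~\eqref{eq:crit} and~\eqref{eq:order},
\[
\|E_1\|^2\le\|W_2\|^2\|E_2\|^2\le\omega\|E_2\|^2 .
\]
The definition of $\kappa$ gives $\mathbb E_u\|E_2\sigma(X^\top u)\|^2\ge\kappa\|E_2\|^2$. Hence there is a unit vector $u$ for which $h=\sigma(X^\top u)$ and $g=\|E_2h\|$ satisfy
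\[
g^2\ge\kappa\|E_2\|^2>4\lambda^2+4N\kappa\lambda/\omega .
\]
Obtain an idle neuron in layer $1$, and give it
\[
\win=\sqrt t\,u,\qquad z=\sqrt t\,X^\top u,\qquad \wout=\sqrt t\,E_2h/g .
\]
Its own error is zero, and the energy changes by $-t(g-\lambda)+t^2\|h\|^2/2$. This decreases until $t=(g-\lambda)/\|h\|^2$. Since $g>2\lambda$ and $\|h\|\le\|X\|$, the drop is
\[
\frac{(g-\lambda)^2}{2\|h\|^2}\ge\frac{g^2}{8\|X\|^2}\ge\frac\lambda2\cdot\frac{N\kappa}{\omega\|X\|^2}.\qedhere
\]
\end{proof}

\subsection{Proof for Theorem~\ref{thm:landscape}}
\label{app:landscape}

\begin{statement}
For small $\lambda$, all traps have $\|\theta\|^2\le C$ and $\mathcal L\le C\lambda$, uniformly in the widths. Every component of a sublevel set contains a trap.
\end{statement}

\begin{lemma}
\label{lem:trap}
A continuous path of non-increasing energy that starts in a trap $T$ stays in $T$.
\end{lemma}

\begin{proof}
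Since $T$ is closed, there is a largest time $t_0$ up to which the path $p(t)$ lies in $T$. Suppose that the path continues past $t_0$. The point $p(t_0)$ minimizes $\F_\lambda$ on an open neighborhood. For $t$ slightly above $t_0$, the point $p(t)$ lies in this neighborhood and has no larger energy. It is therefore a local minimum, and hence critical. These points are joined to $p(t_0)$ by the path, so they lie in $T$. This contradicts the choice of $t_0$.
\end{proof}

\begin{proof}[Proof of the theorem]
Let $T$ be a trap. By Lemma~\ref{lem:chain}, $\omega$ is constant on $T$. By Theorem~\ref{thm:escape} and Lemma~\ref{lem:trap}, every point of $T$ is settled.

Apply Lemma~\ref{lem:free} repeatedly. By Lemma~\ref{lem:trap}, each path ends in $T$, and hence at a critical point. We reach a point of $T$ with at most $M$ non-idle neurons in each hidden layer. Delete idle neurons until every hidden width equals $M$. This preserves~\eqref{eq:crit}, $\eta$ and $\omega$.

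The resulting point lies in the set $\mathcal S_\lambda$ of Lemma~\ref{lem:envelope}, for the width-$M$ architecture and $A=\max\{4N,4/\kappa\}$. So $\omega\le C'$ on $T$ whenever $\lambda<\lambda_*$, where $C'$ and $\lambda_*$ depend only on $X$, $Y$ and $L$. The two bounds follow from $\|\theta\|^2\le L\omega$ and~\eqref{eq:loss}.

Finally, a sublevel set $\{\F_\lambda\le c\}$ has finitely many components, which are compact and disjoint. Every minimizer of $\F_\lambda$ over one component $K$ is therefore a local minimum. The critical component through such a minimizer has constant energy. It thus lies in $K$ and consists of minimizers over $K$, so it is a trap.
\end{proof}

\subsection{Proof for Proposition~\ref{prop:random}}

\begin{statement}
Almost surely, the iterates $p_n$ of the random rounds lie outside the traps only finitely often.
\end{statement}

\begin{proof}
There are finitely many critical components, so it suffices to treat one component $K$ that is not a trap. Let $c$ be its energy. Choose a finite set $Q\subset K$ such that the closed balls of radius $\rho/8$ around its points cover $K$. Include in $Q$ a point that is not a local minimum. Join two points of $Q$ if their distance is at most $\rho/4$. This graph is connected, because $K$ is connected.

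To each $q\in Q$ we assign a nonempty open set $O_q\subset B(q,\rho/8)$.
\begin{itemize}
\item If $q$ is not a local minimum, let $O_q=B(q,\rho/8)\cap\{\F_\lambda<c\}$.
\item If $q$ is a local minimum, let $O_q$ be a ball around $q$ from which every trajectory converges to a point of $K\cap B(q,\rho/8)$. Such a ball exists by (F2), since the other critical components are at positive distance from $K$.
\end{itemize}
Let $\delta>0$ be the smallest volume of a set $O_q$, divided by the volume of a ball of radius $\rho$.

Suppose that $p_n\in K$ is within $\rho/8$ of $q\in Q$, and let $q'$ be $q$ or a neighbor of $q$. Then $O_{q'}\subset B(p_n,\rho)$, so the next draw lands in $O_{q'}$ with probability at least $\delta$. In that event, either the energy drops strictly, or $p_{n+1}\in K\cap B(q',\rho/8)$. Follow a path in the graph to a point that is not a local minimum. This shows that whenever $p_n\in K$, the conditional probability of a later strict drop is at least $\delta^{|Q|}$.

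By L\'evy's zero--one law, infinitely many visits to $K$ almost surely imply infinitely many strict drops. That is impossible, because the energies of the iterates are non-increasing and take finitely many values.
\end{proof}

\subsection{Proof for Theorem~\ref{thm:anneal}}
\label{app:anneal}

\begin{statement}
Every stage ends almost surely, and stage $k$ ends with layer load at most $\Omega_k$. The stated bounds on the weights, the loss and the number of directed rounds follow.
\end{statement}

\begin{proof}
Random rounds reach a trap almost surely by Proposition~\ref{prop:random}, and points of traps are settled. A directed round strictly lowers the critical value, and there are finitely many critical values. So every stage ends in both variants.

Let $\omega_k$ and $\eta_k$ be the loads at the end of stage $k$, computed with $\lambda_k$. Put $m_k=\min\{1,4\lambda_k/\kappa\}$. By the definition of $J$, $\sum_km_k\le J+2$. Define
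\[
b_0=1,\qquad b_{k+1}=(1+m_k/L)\,b_k+4N .
\]
Then $b_k\le(1+4Nk)\prod_{j<k}(1+m_j/L)\le\Omega_k$.

By~\eqref{eq:order}, every critical point in stage $0$ has load at most $\|Y\|^2/\lambda_0=b_0$. Suppose that $\omega_k\le b_k$. By~\eqref{eq:settled},
\[
\eta_k\le4N+m_kb_k/L=b_{k+1}-b_k .
\]
By~\eqref{eq:halve}, stage $k+1$ starts with load $\omega_k+\eta_k\le b_{k+1}$. Neither the flow nor a completed round increases the load. By induction, every iterate of stage $k$ has load at most $b_k\le\Omega_k$.

The bound on $\|\theta_k\|^2$ follows. The bound on the loss follows from~\eqref{eq:loss} and
\[
\max\{\Omega_k,3\}^L\le e^{J+2}(3+4Nk)^L .
\]
Each stage ends at a settled point. Lemma~\ref{lem:envelope}, applied to the given architecture, therefore gives $\sup_k\omega_k<\infty$. So $(\theta_k)$ is bounded. Since $\mathcal L(\theta_k)\to0$, its accumulation points have zero loss.

It remains to count directed rounds. The first critical point has load at most $1$. Up to stage $k$, the halvings add $\sum_{j<k}\eta_j\le b_k-1$ in total. The rounds in stages $0,\dots,k$ can therefore lower the load by at most $\Omega_k$ altogether. Taking the trace in the definition of $\kappa$ gives $N\kappa\le\|X\|^2$, and $\Omega_k\ge1$. By Theorem~\ref{thm:escape}, each directed round thus lowers the load by at least $N\kappa/(L\Omega_k\|X\|^2)$. Dividing gives the count.
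\end{proof}

\subsection{Proof for Theorem~\ref{thm:smooth}}
\label{app:smooth}

\begin{statement}
Under the assumptions of Theorem~\ref{thm:smooth}, critical points with positive semidefinite Hessian have $\omega=O(\log(1/\lambda))$, and almost every trajectory converges to one.
\end{statement}

\begin{proof}
Take such a critical point, a hidden layer $l$ and a sample $i$. Since $d_l>N$, there is a unit vector $a$ with $H_l^\top a=0$. By~\eqref{eq:gram},
\[
\lambda\|W_{l+1}a\|^2=a^\top V_lH_l^\top a=0 .
\]
Let $z$ be column $i$ of $Z_l$, and put $b=E_{l+1,i}/\lambda$. Consider the $C^2$ curve
\[
z(s)=\sigma^{-1}\big(\sigma(z)+sa\big),\qquad W_{l+1}(s)=W_{l+1}+s\,ba^\top ,
\]
with all other coordinates fixed. Then $H_l(s)=H_l+s\,a\mathbf e_i^\top$. Since $W_{l+1}a=0$ and $a^\top H_l=0$,
\[
W_{l+1}(s)H_l(s)=W_{l+1}H_l+s^2\,b\,\mathbf e_i^\top .
\]
Entrywise, $z'(0)=a/\sigma'(z)$ and $z''(0)=-a^2\sigma''(z)/\sigma'(z)^3$. Hence $\|z'(0)\|\le\alpha^{-1}$ and $\|z''(0)\|\le\beta\alpha^{-3}$.

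The gradient vanishes and the Hessian is positive semidefinite. The second derivative of $\F_\lambda$ along the curve at $s=0$ is therefore nonnegative:
\[
0\le\|z'(0)\|^2+\langle E_{l,i},z''(0)\rangle-2\langle E_{l+1,i},b\rangle+\lambda\|b\|^2 .
\]
Using $\|E_{l,i}\|\le\sqrt{\lambda L\omega}\le1+\lambda L\omega$, we obtain
\[
\|E_{l+1,i}\|^2/\lambda\le\alpha^{-2}+\beta\alpha^{-3}(1+\lambda L\omega).
\]
For the first layer, let $s_N>0$ be the $N$-th singular value of $X$. From $E_1X^\top=\lambda W_1$,
\[
\|E_1\|^2/\lambda\le\lambda\|W_1\|^2/s_N^2\le\lambda L\omega/s_N^2 .
\]
Summing these bounds gives $\eta\le A(1+\lambda\omega)$, with $A$ independent of $\lambda$ and of the point. Lemma~\ref{lem:envelope} and~\eqref{eq:loss} give the bounds of the theorem.

Every trajectory converges to a critical point by (F2). In the variables $(\theta,\sqrt\tau Z)$, the time-one map of the flow is $C^1$ with invertible derivative. At a critical point, this derivative is $\exp(-\nabla^2\F_\lambda)$. It has an eigenvalue above $1$ unless the Hessian is positive semidefinite. The last claim follows from (F3).
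\end{proof}

\subsection{Proof for Proposition~\ref{prop:limits}}

\begin{statement}
(a) The origin traps backpropagation with weight decay. (b) The ReLU energy has stable local minima of large loss. (c) Its global minimizers can fail to fit unless $\lambda$ is exponentially small in $L$.
\end{statement}

\begin{proof}
(a) We have $\|f_\theta(X)\|\le\|X\|\|\theta\|^L$. The objective therefore exceeds its value at the origin by at least $\frac\lambda2\|\theta\|^2-\|X\|\|Y\|\|\theta\|^L$. This is positive for small $\theta\ne0$.

(b) Let $\F^{(1)}_\lambda$ be the energy for the first sample alone, and take a global minimizer. A single chain of unit weights fits this sample with energy $\lambda L/2<1/2$, so $W_L\ne0$. By~\eqref{eq:crit}, $E_L(1-E_L)=\lambda\|W_L\|^2>0$. Hence $E_L>0$, and $W_L=E_LH_{L-1}^\top/\lambda$ has nonnegative entries.

By~\eqref{eq:neuron}, a neuron of layer $L-1$ with zero readout weight is idle. Splitting a neuron into $m$ copies, each scaled by $m^{-1/2}$, preserves the energy. Using such copies to fill the idle positions, we may assume that every entry of $W_L$ is positive. Also $W_1x_2=0$ by~\eqref{eq:crit}.

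Now add the second sample with all activities zero. It contributes exactly $1/2$ to the energy. At every nearby state, $W_L$ is still positive, so $W_LH_{L-1}\ge0$ and the second sample contributes at least $1/2$. The rest of the energy is $\F^{(1)}_\lambda$, which is already minimal. So the state is a local minimum. By (F2), trajectories that start close to it converge to states with positive $W_L$. At all of these states $f_\theta(x_2)\ge0$, and hence $\mathcal L\ge1$.

(c) Let $m=\lfloor L/16\rfloor$. Use a single chain of weights equal to $2$ in the last $m$ layers, with activities $2^{-m},\dots,2^{-1}$ in layers $L-m,\dots,L-1$. Set all other coordinates to zero. The only nonzero error is $2^{-m}$, in layer $L-m$. So
\[
L\omega=4m+4^{-m}/\lambda\le4m+1\le L/2 .
\]
Every global minimizer therefore has $\|\theta\|^2\le L/2$. By the AM--GM inequality, $|f_\theta(1)|\le\prod_l\|W_l\|\le2^{-L/2}$.
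\end{proof}

\end{document}
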